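# Saddle Classifiers Attain the Exact Robustness Exponent against Random Subspace Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random feature subspace threat model of Balcan, Blum, Sharma and Zhang, an adversary may move a point of $\mathbb R^n$ anywhere within a random $k$-dimensional subspace. A classifier that cannot abstain must then leave some class vulnerable. We ask which decision surface is the least vulnerable, and show that to leading exponential order it is a saddle. For any two linearly separable classes and any $n>2k$, an explicit hyperbolic paraboloid achieves the best possible worst-class robust accuracy, up to a factor $k^{O(k)}$ at fixed margin. The optimum is $\exp(-(c(k/n)+o(1))k^2)$ for an explicit function $c$. In particular, it is $3^{-(1+o(1))k^2/4}$ when $n\gg k$. The main step is a sharp bound for two families of real subspaces in which no member of one meets a member of the other. We prove it through an exact identity for the Fourier coefficients of such families on the Grassmannian.

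## 1 Introduction

Balcan et al. (2023) model the failure of Lipschitz continuity in a deep network by an adversary who can move a feature vector arbitrarily far, but only inside a random subspace of dimension $k$. They show that a classifier with an abstention option can resist this adversary. They also show that without abstention, some class is attacked successfully with probability about $1/2$ or more. Their explanation is that a boundary curved to shelter one class exposes the other.

This leaves a design question: *if a classifier must label every point, how should its boundary be curved?* A hyperplane gives both classes robust accuracy zero. A sphere gives robust accuracy zero to the class inside it. Beyond these lie surfaces of high degree, surfaces with many components and fractal partitions, and it is not clear that any simple shape can compete with all of them.

We show that a saddle can. Take a separating hyperplane, and bend it upward along half of its directions and downward along the other half. A point is then safe, roughly, when the whole adversarial subspace sees curvature of the favorable sign. This is the event that a random symmetric $k\times k$ matrix is positive definite. Our main result is that no measurable partition of feature space improves on the probability of this event, apart from a lower-order term in the exponent. As a consequence, the constant $\frac14\ln 3$ from random matrix theory is the exact limit on robustness without abstention in high dimension.

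### 1.1 Our Contributions

Let $p(n,k)$ be the probability that $W_1-W_2$ is positive definite, where $W_1,W_2$ are independent $k\times k$ standard Wishart matrices with $\lfloor (n-1)/2\rfloor$ degrees of freedom.

- We show that for every non-abstaining classifier, all classes but one have robust accuracy at most $k^{O(k)}p(n,k)$ at every point (Theorem 3.1). When $n\le 2k$, the bound is zero.

- We show that a saddle classifier has robust accuracy at least $k^{-O(k)}\gamma^k p(n,k)$ at every point of any two classes separated with margin $\gamma$ (Theorem 4.1). So the geometry of separable data affects only lower-order terms.

- We obtain the optimal exponent in closed form for every ratio $k/n$ (Theorem 5.1). To leading order, the optimum is $2^{-k^2/2}$ just above the threshold $n=2k$, and $3^{-k^2/4}$ when $n\gg k$. Adding feature dimensions cannot raise it further.

- We prove an extremal theorem of independent interest (Theorem 3.4). For any measurable red–blue coloring of a sphere of any dimension, it bounds the product of the probabilities that a random $k$-dimensional subspace is entirely red and entirely blue by $3^{-k^2/2+O(k\log k)}$. The constant is sharp.

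### 1.2 Related Work

*Attacks in random subspaces.* The closest earlier result is Theorem 3.1 of Balcan et al. (2023). It gives one class whose robust accuracy is at most $1/2+\delta$ on all but a $\delta$ fraction of its mass. We know of no published improvement. Fawzi et al. (2016) and Dohmatob et al. (2022) estimate the distance to the boundary inside a subspace, under curvature or smoothness assumptions. Our negative result makes no such assumptions.

*Optimal robust classifiers.* For norm-bounded attacks on Gaussian classes, Dobriban et al. (2020) derive optimal classifiers from isoperimetry. Fawzi et al. (2015) give an example in which a quadratic classifier is more robust than a linear one. In our model, perturbations are unbounded and the randomness lies in the adversary's subspace.

*Intersection problems for subspaces.* Our proof is a spectral bound in the tradition of Delsarte (1973). Over finite fields, such bounds were developed for subspaces by Frankl and Wilson (1986) and Suda and Tanaka (2013), and for linear maps by Ellis et al. (2022). The nearest analogue of our problem is the communication complexity of deciding whether two subspaces meet. Over a fixed finite field it is of order $k^2$ (Sun and Wang, 2012; Sherstov and Storozhenko, 2024). Those results concern finite fields and hold up to constant factors. Over the reals, invariant operators supported on intersecting pairs of subspaces appear in Alesker et al. (2016). The characters of plane rotations, which we use to build such operators, were used by Rosthal (1994; see Rosenthal in the references) to study random walks.

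*Positivity of random matrices.* Dean and Majumdar (2008) found the exponent for a Gaussian matrix to be positive definite, and we use a rigorous version due to Deaño and Simm (2017). Ramli et al. (2012) computed rate functions for Jacobi ensembles by the Coulomb gas method. We claim no novelty for the asymptotics of $p(n,k)$. Our contribution is that this probability bounds every classifier.

## 2 Preliminaries and Threat Model

*Notation.* The feature dimension is $n$ and the adversary's dimension is $k$, with $1\le k<n$. These are $n_2$ and $n_3$ in Balcan et al. (2023). We write $\mathrm{Gr}(k,n)$ for the set of $k$-dimensional subspaces of $\mathbb R^n$, and $\mu$ for its uniform probability measure. We put $\Delta(y)=\prod_{i<j}(y_j-y_i)$.

We write $A\lesssim B$ if $A\le(2k)^{Ck}B$ for an absolute constant $C$, and $A\approx B$ if $A\lesssim B\lesssim A$. No implied constant depends on $n$, the classifier or the data.

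For $n>2k$, we put
$$d=\lfloor (n-1)/2\rfloor,\qquad s=\lfloor k/4\rfloor,\qquad m=2s,\qquad \nu=2d+1-8s\ge1. \tag{1}$$
Let $Q(\mathbf u)=u_1^2+\dots+u_d^2-u_{d+1}^2-\dots-u_{2d}^2$. We use the same letter for its matrix. Define
$$p(n,k)=\mu\{E\in \mathrm{Gr}(k,2d): Q\text{ is positive definite on }E\}.$$
Spanning $E$ by Gaussian vectors gives the Wishart description of Section 1.1.

We also need an auxiliary probability. Draw $y\in[-1,1]^m$ with density proportional to $\Delta(y)^2\prod_i(1-y_i^2)^{\nu/4}$, and let $q(m,\nu)$ be the probability that all $y_i$ are positive. We set $q(0,\nu)=1$.

### 2.1 Robust Accuracy without Abstention

A *classifier* is a Borel map $f$ from $\mathbb R^n$ to a finite set of labels. Given a feature vector $\mathbf x$ with label $y$, the adversary receives a uniform $S\in\mathrm{Gr}(k,n)$ and may present any point of $\mathbf x+S$. Call $S$ *safe* if $f\equiv y$ on $\mathbf x+S$. The *robust accuracy* is
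$$\mathcal A_f(\mathbf x,y)=\mu\{S: S\text{ is safe}\}.$$
The set of safe subspaces is co-analytic, and hence measurable.

We will use *graph coordinates*. Write $\mathbb R^n=\mathbb R^{n-1}\times\mathbb R$. Almost every $S$ has the form $\{(\mathbf v,\langle\boldsymbol\ell,\mathbf v\rangle):\mathbf v\in E\}$, with $E\in\mathrm{Gr}(k,n-1)$ and $\boldsymbol\ell\in E$. The subspace $E$ is uniform. Given $E$, the slope $\boldsymbol\ell$ has density
$$\frac{\Gamma(n/2)}{\pi^{k/2}\,\Gamma((n-k)/2)}\,(1+|\boldsymbol\ell|^2)^{-n/2}. \tag{2}$$
To see this, span $S$ by a Gaussian matrix with top block $G$ and last row $\mathbf g^\top$. In the orthonormal basis $G(G^\top G)^{-1/2}$ of $E$, the slope is $(G^\top G)^{-1/2}\mathbf g$. Integrating over the Wishart matrix $G^\top G$ gives (2).

### 2.2 Discussion and Examples

Safe affine subspaces with different labels cannot meet. This leads to the following problem.

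**Definition 1.** Measurable families $U,V\subseteq\mathrm{Gr}(k,N)$ are *transversal* if $E\cap E'=\{0\}$ for all $E\in U$ and $E'\in V$. Let $\beta(k,N)$ be the supremum of $\sqrt{\mu(U)\mu(V)}$ over transversal pairs.

By inner regularity, it suffices to consider compact families.

*A quadratic example.* The subspaces on which $Q$ is positive definite are transversal to those on which it is negative definite. Hence $\beta(k,2d)\ge p(n,k)$.

*What volume alone gives.* Transversal families cover disjoint parts of the sphere, of measures at most $a$ and $1-a$ for some $a$. Since $k$ random unit vectors span a uniform subspace, $\mu(U)\mu(V)\le a^k(1-a)^k$. So $\beta(k,N)\le2^{-k}$. This is exact for $k=1$ and $N\ge2$, but we will see that it is far from the truth for large $k$.

## 3 Negative Results for Arbitrary Decision Surfaces

We first show that no classifier does substantially better than the quadratic example.

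**Theorem 3.1.** *Let $f$ be any classifier, let $\mathbf x,\mathbf x'\in\mathbb R^n$, and let $y\ne y'$ be labels. If $n\le2k$, then $\mathcal A_f(\mathbf x,y)\mathcal A_f(\mathbf x',y')=0$. If $n>2k$, then*
$$\sqrt{\mathcal A_f(\mathbf x,y)\,\mathcal A_f(\mathbf x',y')}\ \le\ \beta(k,n-1)\ \approx\ p(n,k).$$
*In particular, for all labels $y$ but at most one, $\mathcal A_f(\mathbf x,y)\lesssim p(n,k)$ at every point $\mathbf x$.*

*Proof.* Lemma 3.2 below gives the inequality. If $n\le2k$, any two $k$-dimensional subspaces of $\mathbb R^{n-1}$ meet, so $\beta(k,n-1)=0$.

If $n>2k$ and $k\ge4$, then Lemma 3.3, Theorem 3.4 and Lemma B.1(ii) give
$$p(n,k)\le\beta(k,2d)\le\beta(k,n-1)\le\beta(4s,2d+1)\lesssim q(m,\nu)^2\lesssim p(n,k). \tag{3}$$
For $k<4$ we have $q(m,\nu)=1$, and (3) holds with the fourth term omitted. ∎

### 3.1 Reduction to Transversal Families

**Lemma 3.2.** *In the setting of Theorem 3.1, $\mathcal A_f(\mathbf x,y)\mathcal A_f(\mathbf x',y')\le\beta(k,n-1)^2$.*

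*Proof.* If $\mathbf x=\mathbf x'$, one of the factors is zero. Otherwise, choose coordinates so that $\mathbf x'-\mathbf x=(\mathbf 0,\delta)$ with $\delta>0$.

Let $\mathcal K,\mathcal K'$ be compact sets of safe subspaces for the two points. Let $U$ consist of those $E$ for which the slopes $\boldsymbol\ell$ with $(E,\boldsymbol\ell)\in\mathcal K$ have positive measure. Define $V$ from $\mathcal K'$ in the same way. By Fubini's theorem, $\mu(U)\ge\mu(\mathcal K)$ and $\mu(V)\ge\mu(\mathcal K')$.

Suppose that $E\in U$ and $E'\in V$ share a vector $\mathbf v\neq0$. A set of positive measure lies in no hyperplane, so there are safe slopes with $\langle\boldsymbol\ell-\boldsymbol\ell',\mathbf v\rangle\neq0$. Rescale $\mathbf v$ so that this number equals $\delta$. Then
$$\mathbf x+(\mathbf v,\langle\boldsymbol\ell,\mathbf v\rangle)=\mathbf x'+(\mathbf v,\langle\boldsymbol\ell',\mathbf v\rangle)$$
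has both labels, which is impossible. Thus $U$ and $V$ are transversal. Taking the supremum over $\mathcal K,\mathcal K'$ finishes the proof. ∎

**Lemma 3.3.** *$\beta(k,N)$ is nondecreasing in $N$ and nonincreasing in $k$.*

*Proof.* To increase $N$, take the subspaces whose coordinate projections belong to $U$, and those whose projections belong to $V$. To decrease $k$, take all lower-dimensional subspaces of the members of each family. Both operations preserve transversality, and neither decreases measure. ∎

### 3.2 A Sharp Spectral Bound

The next theorem is our main technical result.

**Theorem 3.4.** *Let $k=4s\ge4$, let $N=2d+1>2k$, and put $\nu=N-2k$. Then $\beta(k,N)\lesssim q(2s,\nu)^2$.*

We use three classical facts about $SO(N)$. Its irreducible representations $H_\lambda$ are indexed by integers $\lambda_1\ge\dots\ge\lambda_d\ge0$. Put $L_i=\lambda_i+d-i+\frac12$.

- **(F1)** $L^2(\mathrm{Gr}(k,N))$ is the orthogonal sum of those $H_\lambda$ for which every $\lambda_i$ is even and $\lambda_i=0$ for $i>k$ (James and Constantine, 1974; Strichartz, 1975).
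- **(F2)** At a rotation with angles $\theta_1,\dots,\theta_d$, the character of $H_\lambda$ is $\det(\sin L_i\theta_j)$ divided by the same determinant for $\lambda=0$. This is Weyl's formula (Knapp, 2002, Chapter V).
- **(F3)** For each symmetric polynomial $P$, some central element of the enveloping algebra acts on every $H_\lambda$ as the scalar $P(L_1^2,\dots,L_d^2)$. This is the Harish-Chandra isomorphism (ibid.). Such an element acts on smooth functions as a differential operator.

We encode a weight from (F1) by the set
$$X=\{\lambda_i+k-i:1\le i\le k\}.$$
Listed in increasing order, *the elements of $X$ alternate in parity, beginning with an even one*. The constant functions correspond to $X_0=\{0,\dots,k-1\}$.

The numbers $L_1,\dots,L_k$ are $x+\nu/2$ for $x\in X$, and the other $L_i$ do not depend on $X$. It is convenient to replace $(x+\nu/2)^2$ by its affine image
$$\Lambda_x=\frac{x(x+\nu)}{1+\nu}.$$
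For distinct integers $x,t\ge0$, we have $1\le|\Lambda_x-\Lambda_t|\le\max(x,t)^2$, whatever the value of $\nu$.

Let $\varphi,\psi$ be smooth real functions on $\mathrm{Gr}(k,N)$, with components $\varphi_X,\psi_X$ in the decomposition (F1). Put $a(X)=\langle\varphi_X,\psi_X\rangle$. Then
$$a(X_0)=\int\varphi\int\psi,\qquad\sum_X|a(X)|\le\|\varphi\|_2\|\psi\|_2. \tag{4}$$
By (F3) and smoothness, $\sum_X|a(X)P(X)|$ is finite for every symmetric polynomial $P(X)$ in $(\Lambda_x)_{x\in X}$.

The following lemma turns transversality into linear relations among the $a(X)$.

**Lemma 3.5.** *Suppose that the supports of $\varphi$ and $\psi$ are transversal. Let $B$ be a set of nonnegative integers with $2|B|<k$, and let $P(X)$ be a symmetric polynomial in $(\Lambda_x)_{x\in X}$. Then*
$$\sum_{X\supseteq B}\frac{a(X)\,P(X)}{\prod_{j\in B}\prod_{x\in X\setminus\{j\}}(\Lambda_x-\Lambda_j)}=0.$$

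*Proof.* Let $T_\theta$ be the operator that averages a function over rotations by $\theta$ in a uniformly random two-dimensional plane. By Schur's lemma, it acts on $H_\lambda$ as the character of such a rotation divided by $\dim H_\lambda$.

Let $\theta_2,\dots,\theta_d\to0$ in (F2), and obtain the dimension by also letting $\theta_1\to0$. This shows that $D_0(\theta)T_\theta$ acts on $H_\lambda$ as $D_\lambda(\theta)$, where
$$D_\lambda(\theta)=\frac{\det[L_i,L_i^3,\dots,L_i^{2d-3},\sin L_i\theta]}{\det[L_i,L_i^3,\dots,L_i^{2d-1}]}=\sum_{i=1}^d\frac{\sin (L_i\theta)/L_i}{\prod_{j\ne i}(L_i^2-L_j^2)}.$$
For $u>0$, put $G_u=\int_0^\infty e^{-u\theta}D_0(\theta)T_\theta\,d\theta$. It acts on $H_\lambda$ as
$$\sum_{i}\frac{1}{(u^2+L_i^2)\prod_{j\ne i}(L_i^2-L_j^2)}=\frac{(-1)^{d-1}}{\prod_i(u^2+L_i^2)}.$$
Up to a nonzero factor independent of $X$, this equals $\prod_{x\in X}(\Lambda_x-\zeta)^{-1}$, where $\zeta=-(u^2+\nu^2/4)/(1+\nu)$.

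The power sums of $L_1^2,\dots,L_k^2$ differ from those of $L_1^2,\dots,L_d^2$ by constants. So, by (F3), $\tilde\psi=\sum_XP(X)\psi_X$ is obtained from $\psi$ by a differential operator. Its support therefore lies in that of $\psi$.

Let $h=|B|$. A product $g$ of $h$ plane rotations fixes pointwise a subspace of codimension at most $2h<k$. Hence $gE\cap E\ne\{0\}$ for every $E\in\mathrm{Gr}(k,N)$, and so $\varphi(E)\tilde\psi(gE)=0$. Averaging gives $\langle\varphi,G_{u_1}\cdots G_{u_h}\tilde\psi\rangle=0$. That is,
$$\sum_Xa(X)P(X)\prod_{i=1}^h\prod_{x\in X}\frac1{\Lambda_x-\zeta_i}=0$$
for all sufficiently negative $\zeta_1,\dots,\zeta_h$.

The series converges locally uniformly on the connected set $(\mathbb C\setminus\{\Lambda_0,\Lambda_1,\dots\})^h$, so it vanishes throughout that set. Write $B=\{j_1,\dots,j_h\}$ and integrate each $\zeta_i$ around a small circle centered at $\Lambda_{j_i}$. This gives the claim. ∎

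We now combine these relations so that the coefficient of $a(X_0)$ is far larger than all the others. Put
$$\Omega=\{1,3,\dots,k-1\},\qquad J=\{3,7,\dots,k-1\},\qquad\mathcal Z=\{z\equiv1\ (\mathrm{mod}\ 4):k<z<k^6\}.$$
For $Z\subseteq\mathcal Z$ with $|Z|=|J|=s$, define
$$\mathcal C(Z)=\left|\det\Big(\frac1{\Lambda_z-\Lambda_j}\Big)_{z\in Z,\,j\in J}\right|,\qquad r(x)=\frac{\prod_{z\in Z}(\Lambda_x-\Lambda_z)}{\prod_{j\in J}(\Lambda_x-\Lambda_j)},\qquad R(X)=\prod_{x\in X\setminus J}r(x).$$

*Proof of Theorem 3.4.* Let $U,V$ be compact and transversal. The pairs of subspaces that meet form a closed set. So there are smooth functions $\varphi,\psi$ with values in $[0,1]$, equal to $1$ on $U$ and $V$ respectively, whose supports are transversal. Choose $Z$ to maximize $\mathcal C(Z)$.

Let $J\subseteq B\subsetneq\Omega$, so that $2|B|<k$. Apply Lemma 3.5 with
$$P(X)=\prod_{x\in X}\prod_{z\in Z}(\Lambda_x-\Lambda_z)\cdot\prod_{j\in B\setminus J}e_{k-1}\big((\Lambda_x-\Lambda_j)_{x\in X}\big),$$
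where $e_{k-1}$ is the elementary symmetric polynomial of degree $k-1$.

When $j\in X$, the factor $e_{k-1}$ equals $\prod_{x\in X\setminus\{j\}}(\Lambda_x-\Lambda_j)$, and it cancels the corresponding denominator. Among the remaining factors, those with $x\in J$ form a nonzero constant. Therefore
$$\sum_{X\supseteq B}a(X)R(X)=0\qquad\text{for }J\subseteq B\subsetneq\Omega.$$

Next, the only $X$ containing $\Omega$ is $X_0$. Indeed, $X$ has exactly $k/2$ odd elements and its largest element is odd, so $X\supseteq\Omega$ forces $\max X=k-1$. Inclusion–exclusion over $J\subseteq B\subseteq\Omega$ now gives the exact identity
$$\sum_{X:\ X\cap\Omega=J}a(X)R(X)=(-1)^s\,a(X_0)R(X_0). \tag{5}$$

We have $R(X_0)\ne0$. For every $X$ on the left of (5), Lemma A.1 gives $|R(X)/R(X_0)|\lesssim\mathcal C(Z)^4$. Lemma A.2 gives $\mathcal C(Z)^2\lesssim q(2s,\nu)$. So, by (4),
$$\int\varphi\int\psi\ \lesssim\ q(2s,\nu)^2\,\|\varphi\|_2\|\psi\|_2\ \le\ q(2s,\nu)^2\Big(\int\varphi\int\psi\Big)^{1/2}.$$
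Since $\int\varphi\ge\mu(U)$ and $\int\psi\ge\mu(V)$, the theorem follows. ∎

## 4 Positive Results for the Saddle Classifier

The quadratic example concerns subspaces through a single point. We now turn it into a classifier that protects all data points at once.

**Definition 2.** Data with labels $\pm1$ are *$\gamma$-separable*, for $0<\gamma\le1$, if after a rigid motion and a rescaling every example $(\mathbf x,y)$ satisfies $|\mathbf x|\le1$ and $yt\ge\gamma$. Here $t$ is the last coordinate of $\mathbf x$.

The threat model is invariant under these changes of coordinates. Let $\mathbf u$ denote the first $2d$ coordinates of $\mathbf x$. The *saddle classifier* is
$$f^*(\mathbf x)=\operatorname{sign}\big(t+\varepsilon Q(\mathbf u)\big),\qquad\varepsilon=\frac{\gamma}{2\sqrt{2d+1}},$$
with $\operatorname{sign}0=1$.

**Theorem 4.1.** *If $n>2k$ and the data are $\gamma$-separable, then every example $(\mathbf x,y)$ satisfies $\mathcal A_{f^*}(\mathbf x,y)\gtrsim\gamma^k\,p(n,k)$.*

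*Proof.* If $n$ is even, then $f^*$ ignores one coordinate, and deleting that coordinate maps a uniform subspace to a uniform subspace. So we may assume $n=2d+1$. By symmetry, we may also assume $y=1$. Write $\mathbf x=(\mathbf u,t)$, and put
$$\eta=\frac1{8k^2\sqrt n},\qquad\delta=\frac{\gamma}{4k\sqrt n}.$$
In graph coordinates, consider the two conditions
$$Q(\mathbf v)\ge\eta|\mathbf v|^2\ \text{ for all }\mathbf v\in E,\qquad\quad|\boldsymbol\ell+2\varepsilon\,\mathrm{Proj}_EQ\mathbf u|\le\delta. \tag{6}$$
When both hold, the score at any point of $\mathbf x+S$ is
$$t+\varepsilon Q(\mathbf u)+\langle\boldsymbol\ell+2\varepsilon Q\mathbf u,\mathbf v\rangle+\varepsilon Q(\mathbf v)\ \ge\ \frac\gamma2-\delta|\mathbf v|+\varepsilon\eta|\mathbf v|^2\ \ge\ \frac\gamma2-\frac{\delta^2}{4\varepsilon\eta}=\frac\gamma4.$$
So $S$ is safe.

Since $\nu\le n$, Lemma B.1(ii) and (3) show that the first condition in (6) has probability $\gtrsim p(n,k)$.

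Given $E$, the second condition describes a ball of volume at least $(2\delta/\sqrt k)^k$. On this ball $|\boldsymbol\ell|\le2/\sqrt n$, so $(1+|\boldsymbol\ell|^2)^{-n/2}\ge e^{-2}$. Also $(n-k)/2\ge\max(1,n/4)$, and $(\ln\Gamma)'(x)\ge\ln x-1$ for $x\ge1$. So the constant in (2) is at least $(n/(4e\pi))^{k/2}$. The conditional probability of the second condition is therefore $\gtrsim(\delta\sqrt n)^k\gtrsim\gamma^k$. ∎

## 5 The Optimal Exponent

For a distribution $\mathcal D$ with two classes, define the best worst-class robust accuracy by
$$\mathrm{OPT}(\mathcal D)=\sup_f\ \min_{y}\ \mathbb E_{\mathcal D}\big[\mathcal A_f(\mathbf x,y)\mid y\big].$$
For $0<\xi<\frac12$, put $\alpha=(1-2\xi)/(2\xi)$, and let $\sigma\in(\sqrt2,2)$ solve $\sigma-2/\sigma=1-2\xi$. Define
$$c(\xi)=\frac14\ln\frac{16(\sigma^2-1)}{\sigma^4}-\alpha\ln\frac{\sigma^2}{4(\sigma-1)}-\frac{\alpha^2}4\ln\frac{\sigma^4(\sigma^2-2)}{32(\sigma-1)^4}.$$

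As $\sigma\to2$, we have $\alpha=O(1/(2-\sigma))$, while the last two logarithms are $O((2-\sigma)^2)$ and $O((2-\sigma)^3)$. As $\sigma\to\sqrt2$, $\alpha$ has the same order as $\sigma^2-2$. So $c$ extends continuously to both endpoints, and
$$c(0)=\tfrac14\ln3=0.274\ldots,\qquad c(\tfrac14)=0.298\ldots,\qquad c(\tfrac12)=\tfrac12\ln2=0.346\ldots$$

**Theorem 5.1.** *Let $n>2k$.*

1. *Every $\gamma$-separable $\mathcal D$ satisfies $\gamma^kp(n,k)\lesssim\mathrm{OPT}(\mathcal D)\lesssim p(n,k)$. The saddle classifier achieves the lower bound.*
2. *For all $n$, we have $p(n,k)\lesssim3^{-k^2/4}$. If $n$ is sufficiently large in terms of $k$, then $p(n,k)\approx3^{-k^2/4}$.*
3. *If $k\to\infty$ and $k/n\to\xi\in[0,\frac12]$, then $p(n,k)=\exp(-(c(\xi)+o(1))k^2)$. If also $\ln(1/\gamma)=o(k)$, then*
$$\mathrm{OPT}(\mathcal D)=\exp\big(-(c(\xi)+o(1))\,k^2\big).$$

*Proof.* Part 1 combines Theorems 3.1 and 4.1.

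For part 2, fix $k\ge4$ and let $n\to\infty$; smaller $k$ are covered by (3). Rescale the variables in $q(m,\nu)$ by $\sqrt\nu$. By dominated convergence, $q(m,\nu)$ tends to the probability that an $m\times m$ matrix from the Gaussian unitary ensemble is positive definite. The logarithm of that probability is
$$-\tfrac12m^2\ln3-\tfrac1{12}\ln m+O(1)$$
(Deaño and Simm, 2017, Theorem 1.1). Since $m=k/2+O(1)$, equation (3) gives $\lim_n\beta(k,n-1)\approx3^{-k^2/4}$. Both claims now follow from (3) and the monotonicity of $\beta$ in $n$.

For part 3 with $\xi>0$, combine (3) with Lemma C.1. For $\xi=0$, part 2 gives the upper bound. For the lower bound, fix a small $\xi'>0$. By (3) and monotonicity, $p(n,k)\gtrsim p(\lceil k/\xi'\rceil,k)$ for large $k$. Apply the case $\xi'>0$, and then let $\xi'\to0$. ∎

## 6 Discussion and Conclusion

We have determined, to leading exponential order, how robust a classifier can be against a random subspace adversary when it cannot abstain. A single quadric attains the optimum for all linearly separable data and for every ratio $k/n$. More elaborate boundaries can gain only a lower-order factor.

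Our bounds leave a factor $k^{O(k)}$, so they are informative only for large $k$. We do not know whether $\beta(k,2d)$ exactly equals $p(2d+1,k)$ for any $k\ge2$. The product bound is sharp when the two classes are equally protected, and we have not determined the full trade-off when one class is favored. The sharp exponent also remains open for three or more classes, and for adversaries with a finite budget.

## Appendix A. Technical Lemmas for the Proof of Theorem 3.4

We keep the notation of Section 3.2, so $k=4s\ge4$. The first lemma uses the exchange argument familiar from Fekete points.

**Lemma A.1.** *If $Z$ maximizes $\mathcal C(Z)$ and $X\cap\Omega=J$, then $|R(X)|\lesssim\mathcal C(Z)^4\,|R(X_0)|$.*

*Proof.* For an integer $x\ge0$, let $r^*(x)$ be $|r(x)|$ with any vanishing factor omitted:
$$r^*(x)=\frac{\prod_{z\in Z\setminus\{x\}}|\Lambda_x-\Lambda_z|}{\prod_{j\in J\setminus\{x\}}|\Lambda_x-\Lambda_j|}.$$
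Cauchy's determinant formula gives
$$\mathcal C(Z)^2=\frac{\prod_{z\in Z}r^*(z)}{\prod_{j\in J}r^*(j)}. \tag{7}$$
Put $\rho=\min_{z\in Z}r^*(z)$.

*Step 1: if $x,x'\le k^6$ and $|x-x'|\le3$, then $r^*(x)\le k^{O(1)}r^*(x')$.* For $t\notin\{x,x'\}$, we have
$$\frac{|\Lambda_x-\Lambda_t|}{|\Lambda_{x'}-\Lambda_t|}=\frac{|x-t|}{|x'-t|}\cdot\frac{x+t+\nu}{x'+t+\nu}\le\Big(1+\frac3{|x'-t|}\Big)^2,$$
and likewise with $x$ and $x'$ exchanged. The sum of $1/|x'-t|$ over at most $k$ distinct integers $t$ is $O(\log k)$. So these ratios contribute $k^{O(1)}$ in total. There are at most two other factors, and each lies between $1$ and $k^{12}$.

*Step 2: if $w\in\mathcal Z\setminus Z$, then $|r(w)|\le k^{12}\rho$.* Replacing $z\in Z$ by $w$ multiplies $\mathcal C(Z)$ by $|r(w)|/(|\Lambda_w-\Lambda_z|\,r^*(z))$. By maximality this is at most $1$. Choose $z$ with $r^*(z)=\rho$.

*Step 3: if $x\ge k^3$, then $|r(x)|\le4k^{12}\rho$.* We use the inequalities $(x/x')^2\le\Lambda_x/\Lambda_{x'}\le x/x'$, valid for real $0<x\le x'$. Let $F(u)=\prod_{z\in Z}(1-\Lambda_zu)$. Then
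$$r(x)=\frac{F(1/\Lambda_x)}{\prod_{j\in J}(1-\Lambda_j/\Lambda_x)},$$
and the denominator lies in $[\frac12,1]$ for $x\ge k^3$.

Put $u_0=1/\Lambda_{k^3}$ and $W=(\mathcal Z\setminus Z)\cap[k^3,k^6]$. Any $2k$ consecutive integers in $[k^3,k^6]$ include an element of $W$. So every point of $[0,u_0]$ lies within $4u_0/k^2$ of $1/\Lambda_w$ for some $w\in W$.

On $[0,u_0]$, Markov's polynomial inequality gives $\|F'\|_\infty\le2s^2\|F\|_\infty/u_0$. Since $8s^2/k^2=\frac12$, Step 2 yields
$$\|F\|_\infty\le2\max_{w\in W}|F(1/\Lambda_w)|\le2k^{12}\rho.$$
This proves Step 3.

*Step 4: counting the elements of $X$.* The set $X_0\setminus J$ consists of $j-3,j-2,j-1$ for $j\in J$. So Step 1 gives $|R(X_0)|\approx\prod_jr^*(j)^3$.

Now let $X\cap\Omega=J$. Since parities alternate, the elements of $X\setminus J$ below $k$ consist of exactly one of $j-3,j-1$ for each $j\in J$. They contribute $\approx\prod_jr^*(j)$ to $|R(X)|$. Exactly $2s$ elements of $X$ are at least $k$.

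We may assume $X\cap Z=\emptyset$, since otherwise $R(X)=0$. The blocks $\{w-1,w,w+1,w+2\}$, for $w\in\mathcal Z$, partition the integers in $[k,k^6)$.

If $w\in Z$, then $w\notin X$, so $X$ cannot contain both of the even numbers $w\pm1$. Thus $X$ has at most two elements in that block. By Step 1, each contributes at most $k^{O(1)}r^*(w)$. Every other element $x\ge k$ of $X$ contributes at most $k^{O(1)}\rho$, by Steps 1–3.

Since $\rho\le r^*(z)$ for all $z\in Z$, the $2s$ elements together contribute $\lesssim\prod_zr^*(z)^2$. Hence
$$\frac{|R(X)|}{|R(X_0)|}\lesssim\frac{\prod_zr^*(z)^2}{\prod_jr^*(j)^2}=\mathcal C(Z)^4,$$
by (7). ∎

The second lemma finds the same Cauchy determinant inside the probability $q$.

**Lemma A.2.** *Every $Z\subseteq\mathcal Z$ of size $s$ satisfies $\mathcal C(Z)^2\lesssim q(2s,\nu)$.*

*Proof.* Put $m=2s$ and $\kappa=\nu/4+1/2$. Let $w$ be the probability density on $[-1,1]$ proportional to $(1-t^2)^{\nu/4}$. Let $C_0,C_1,\dots$ be its orthonormal polynomials. These are normalized Gegenbauer polynomials (Szegő, 1975, §4.7). The polynomial $C_i$ has the parity of $i$, and
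$$\big((1-t^2)wC_i'\big)'=-i(i+2\kappa)\,wC_i,$$
$$tC_i=b_{i+1}C_{i+1}+b_iC_{i-1},\qquad b_i^2=\frac{i(i+2\kappa-1)}{4(i+\kappa)(i+\kappa-1)}.$$

By Andréief's identity, $q(m,\nu)=\det\big(\int_0^1C_iC_jw\big)_{0\le i,j<m}$. Entries with $i\equiv j\pmod 2$ equal $\delta_{ij}/2$. For all even $i\ge0$ and odd $j<m$, put $Y_{ij}=2\int_0^1C_iC_jw$.

Column $j$ of $Y$ lists the coefficients of the even function $\operatorname{sign}(t)C_j(t)$. So $Y^\top Y=I$ by Parseval's identity. Let $Y_0$ consist of the rows with $i<m$, and let $Y_Z$ consist of the rows with $2i+1\in Z$. These sets of rows are disjoint, so $I-Y_0^\top Y_0\succeq Y_Z^\top Y_Z$. Therefore
$$q(m,\nu)=2^{-m}\det(I-Y_0^\top Y_0)\ge2^{-m}(\det Y_Z)^2. \tag{8}$$

We have $4i(i+2\kappa)=(1+\nu)(\Lambda_{2i+1}-1)$. Integrating by parts with the differential equation gives
$$Y_{ij}=\frac{8\,w(0)\,C_i(0)\,C_j'(0)}{(1+\nu)(\Lambda_{2j+1}-\Lambda_{2i+1})}.$$
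As $j$ runs over the odd integers below $m$, the number $2j+1$ runs over $J$. So
$$|\det Y_Z|=\mathcal C(Z)\prod_{i:\,2i+1\in Z}|C_i(0)|\prod_{j}\frac{8\,w(0)|C_j'(0)|}{1+\nu}. \tag{9}$$

It remains to bound these factors from below.

- Since $(1-t^2)^{\nu/4}\le e^{-\nu t^2/4}$, we have $w(0)\ge\sqrt\nu/4$.
- For even $i\ge2$, we have $C_i(0)=-(b_{i-1}/b_i)C_{i-2}(0)$ and $b_{i-1}/b_i\ge(i-1)/i$. Hence $|C_i(0)|\ge1/(i+1)$.
- For odd $j$, the Christoffel–Darboux formula gives $b_jC_j'(0)C_{j-1}(0)=\sum_{i<j}C_i(0)^2\ge C_{j-1}(0)^2$. Since $b_j^2\le2j/\nu$, this gives $|C_j'(0)|\ge\sqrt\nu/(j\sqrt{2j})$.

All indices are at most $k^6$. So each of the $2s$ factors after $\mathcal C(Z)$ in (9) is at least $k^{-O(1)}$, and (8) completes the proof. ∎

## Appendix B. Comparing the Two Positivity Probabilities

**Lemma B.1.** *Let $n>2k$, and use the parameters in (1). Let $M$ and $M_+$ be the maxima of $\Delta(y)^2\prod_i(1-y_i^2)^{\nu/4}$ on $[-1,1]^m$ and on $[0,1]^m$ respectively. Then:*

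*(i) $q(m,\nu)\approx M_+/M$.*

*(ii) With probability $\gtrsim q(m,\nu)^2$, a uniform $E\in\mathrm{Gr}(k,2d)$ satisfies $Q(\mathbf v)\ge|\mathbf v|^2/(8k^2\sqrt\nu)$ for all $\mathbf v\in E$.*

*Proof.* The eigenvalues of the restriction of $Q$ to $E$ have density on $[-1,1]^k$ proportional to $|\Delta(x)|\prod_i(1-x_i^2)^b$, where $b=(d-k-1)/2$. This is the matrix beta law (Muirhead, 1982, Theorem 3.3.4). Note that $b\ge-\frac12$ and $\frac34\le\frac\nu4-b\le\frac94$.

Rescale all variables by $\sqrt\nu$, which does not change the ratio $M_+/M$. On $I=[-\sqrt\nu,\sqrt\nu]$, put
$$v(t)=1-t^2/\nu,\qquad w=v^{\nu/4},$$
$$H(y)=\Delta(y)^2\prod_{i\le m}w(y_i),\qquad F(x)=|\Delta(x)|\prod_{i\le k}v(x_i)^b.$$
From now on, $M$ and $M_+$ denote the corresponding maxima of $H$. The function $w$ is log-concave, and it is at least $\frac12$ on $[0,\frac12]$. Expanding its logarithm gives $w(t)\le e^{-t^2/4}$ and $w(t)\le e^{-3t^2/16}w(t/2)$.

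*Decay of $H$.* Comparing $y$ with $y/2$ gives
$$H(y)\le M\min\big(1,\,2^{k^2}e^{-|y|^2/6}\big)\le2Me^{-|y|^2/(6k^2)}. \tag{10}$$
For $y\ge0$, the same holds with $M_+$ in place of $M$. Hence $\int H\lesssim M$ and $\int_{y\ge0}H\lesssim M_+$.

*Spreading a configuration.* Put $\theta=1/(2k)$. Given a nondecreasing $x^\circ\in I^h$ with $h\le k$, consider the points
$$x=(1-\theta)x^\circ+\theta t,\qquad t_i\in\Big[\frac{2i-1}{4k},\frac{2i}{4k}\Big].$$
They fill a box of volume $(8k^2)^{-h}$. On this box, for $i<j$,
$$x_j-x_i\ge\max\Big((1-\theta)(x_j^\circ-x_i^\circ),\ \frac1{8k^2}\Big),\qquad w(x_i)\ge\tfrac12w(x_i^\circ). \tag{11}$$
Also $(1-\theta)^{k^2}\ge2^{-k}$. Taking $x^\circ$ to be a maximizer of $H$ in each of the two domains gives $\int H\gtrsim M$ and $\int_{y\ge0}H\gtrsim M_+$. This proves (i).

*The numerator for (ii).* Let $y\ge0$ be an ordered point with $H(y)=M_+$. Spread the vector
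$$x^\circ=(0,\dots,0,y_1,y_1,\dots,y_m,y_m),$$
which has $k-2m\le3$ initial zeros. Each difference $y_j-y_i$ occurs four times, and there are $O(k)$ other pairs. By (11) and $v^b\ge w$, we get $F(x)\gtrsim M_+^2$ throughout the box. Every coordinate there is at least $1/(8k^2)$. Therefore
$$\int_{\min_i x_i\ge1/(8k^2)}F\ \gtrsim\ M_+^2.$$

*The denominator for (ii).* Let $x\in I^k$ be ordered, and put $x'=(1-\theta)x$. Then $|\Delta(x)|\le2^k|\Delta(x')|$. Since $v(x_i')\ge\theta$, we also have
$$v(x_i)^{b+1/2}\le v(x_i')^{b+1/2}\le\theta^{-2}w(x_i').$$
Put $y_i=x'_{2i-1}$ and $z_i=x'_{2i}$ for $i\le m$. By interlacing,
$$0\le z_j-y_i\le y_{j+1}-y_i\quad(i\le j<m),\qquad0\le y_i-z_j\le z_i-z_j\quad(j<i).$$
At most $4k$ pairs are covered neither by these inequalities nor by $\Delta(y)\Delta(z)$. So $|\Delta(x')|\le\Delta(y)^2\Delta(z)^2(1+2|x|)^{4k}$.

Apply (10) to $y$ and $z$, and apply $w(t)\le e^{-t^2/4}$ to the remaining coordinates. This gives
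$$F(x)\lesssim M^2(1+2|x|)^{4k}e^{-|x|^2/(24k^2)}\prod_iv(x_i)^{-1/2}\lesssim M^2\prod_ie^{-x_i^2/(48k^2)}v(x_i)^{-1/2}.$$
The substitution $x_i=\sqrt\nu\sin\phi$, with $|\sin\phi|\ge2|\phi|/\pi$, shows that each factor in the last product has integral $O(k)$. Hence $\int F\lesssim M^2$.

The probability in (ii) is therefore $\gtrsim(M_+/M)^2$, and (i) finishes the proof. ∎

## Appendix C. Evaluating the Rate Function

This is a standard equilibrium measure computation. We include it so that the formula for $c$ can be checked.

**Lemma C.1.** *If $k\to\infty$ and $k/n\to\xi\in(0,\frac12]$, with $n>2k$, then $k^{-2}\ln q(m,\nu)^2\to-c(\xi)$.*

*Proof.* We have $m/k\to\frac12$ and $\nu/(4(m-1))\to\alpha$. For $K=[-1,1]$ or $K=[0,1]$, put
$$\mathcal E_K=\max_\omega\ \iint\ln|x-y|\,d\omega\,d\omega+\alpha\int\ln(1-x^2)\,d\omega,$$
where $\omega$ ranges over probability measures on $K$. The weighted Fekete theorem (Saff and Totik, 1997, Theorem III.1.3) states that
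$$\frac1{m(m-1)}\ln\max_{y\in K^m}\Delta(y)^2\prod_i(1-y_i^2)^{\alpha(m-1)}\longrightarrow\mathcal E_K.$$
The left side is monotone in $\alpha$, and the limits computed below are continuous in $\alpha\ge0$. So the same holds when $\alpha$ is replaced by a sequence converging to it. By Lemma B.1(i), it suffices to prove
$$\mathcal E_{[-1,1]}-\mathcal E_{[0,1]}=2c(\xi).$$
For $\alpha=0$, the two energies are $\ln\frac12$ and $\ln\frac14$, as required. Assume from now on that $\alpha>0$.

*A candidate measure.* For $I=[a,b]\subset(-1,1)$, let $\omega_I$ have density
$$\frac{h(x)}{\pi\sqrt{(x-a)(b-x)}},\qquad h(x)=1+\alpha-\frac\alpha2\sum_{e=\pm1}\frac{\sqrt{(e-a)(e-b)}}{|e-x|}.$$
Put $\varrho=(b-a)/4$. For $e=\pm1$, define $\phi_e$ by $e=\frac{a+b}2+\varrho(\phi_e+\phi_e^{-1})$ and $|\phi_e|>1$. Let $T_j$ be the Chebyshev polynomials of $I$. For $x,y\in I$,
$$\ln|x-y|=\ln\varrho-2\sum_{j\ge1}\frac{T_j(x)T_j(y)}j,\qquad\ln|x-e|=\ln(\varrho|\phi_e|)-2\sum_{j\ge1}\frac{\phi_e^{-j}T_j(x)}j.$$
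Each summand in $h$ is a Poisson kernel. So $\omega_I$ has mass $1$, and $\int T_j\,d\omega_I=-\frac\alpha2\sum_e\phi_e^{-j}$. It follows that
$$\Phi(x)=2\int\ln|x-y|\,d\omega_I(y)+\alpha\ln(1-x^2)$$
is constant on $I$, and that the value of the functional at $\omega_I$ is
$$\ln\varrho+\alpha\sum_e\ln(\varrho|\phi_e|)-\frac{\alpha^2}2\sum_{e,e'}\ln\Big(1-\frac1{\phi_e\phi_{e'}}\Big). \tag{12}$$

Outside $I$, the derivative of $\Phi$ in the direction away from $I$ is $2h(x)/\sqrt{(x-a)(x-b)}$. The function $h$ is concave on $(-1,1)$. Suppose that $0\in I$, that $h(0)>0$, and that $h$ vanishes at each endpoint of $I$ interior to $K$. Then $h\ge0$ on $I$ and $h\le0$ on $K\setminus I$. Thus $\omega_I$ is a probability measure, and $\Phi$ attains its maximum over $K$ everywhere on $I$. These conditions characterize the maximizer (Saff and Totik, 1997, Theorem I.3.3).

*The two intervals.* Put $\tau=\alpha/(1+\alpha)=1-2\xi=\sigma-2/\sigma$.

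For $K=[-1,1]$, take $I=[-b,b]$ with $b^2=1-\tau^2$. Then $h(x)=1+\alpha-\alpha\tau/(1-x^2)$ satisfies the conditions, and (12) gives
$$\mathcal E_{[-1,1]}=\tfrac12\ln\frac{1-\tau^2}4+2\alpha\ln\frac{1+\tau}2-\alpha^2\ln\frac{4\tau}{(1+\tau)^2}.$$

For $K=[0,1]$, take $I=[0,b]$ with $\sqrt{1-b}+\sqrt{1+b}=\sigma$. Put $u=\sqrt{1-b^2}=(\sigma^2-2)/2$ and $\Pi=\sigma(\sigma+2)/2$. Then $h(b)=1+\alpha-\alpha\sigma/(2u)=0$ and $h(0)=1+\alpha-\alpha\sigma/2>0$. Now (12) gives
$$\mathcal E_{[0,1]}=\ln\frac b4+2\alpha\ln\frac\Pi4-\alpha^2\ln\frac{8\sigma\sqrt u}{\Pi^2}.$$

Finally, substitute
$$b^2=\frac{\sigma^2(4-\sigma^2)}4,\qquad1+\tau=\frac{(\sigma+2)(\sigma-1)}\sigma,\qquad1-\tau=\frac{(2-\sigma)(\sigma+1)}\sigma.$$
The difference of the two energies is then $2c(\xi)$. ∎
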